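# How Large Must the Penalty Be? Violation Rates and Limit Points of Adam in Sample-wise Constrained Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning problems with one constraint per training sample can be attacked by adding a penalty, raising its weight $\tau$, and running Adam. We ask what raising $\tau$ accomplishes when the solver normalizes its gradients. Writing $\delta=1-\beta_2$, we determine the rate of constraint violation at which Adam can settle, up to a factor $1+o(1)$ as $\delta\to0$ and uniformly in $\tau$. The classical rate, of order $1/\tau$, acquires an additive term that equals $\delta/2$ up to $\tau=2/\delta$ and eventually decays only like $\log\log\tau/\log\tau$. As a result, past a critical dataset size, the penalty needed to hold a solution grows faster than exponentially with the number of samples. Far past that size, limit points obey a system in which the constraint gradients are replaced by their signs. With one active constraint this is true for every penalty shape and schedule, so that in general none of them stabilizes the KKT point. No convexity is assumed.

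## 1 Introduction

Learned models are increasingly asked to meet a specification on every input: a watermarked image must keep a given fidelity, or a reconstruction must stay within a given error. Lanzillotta et al. (2026) express such requests as one constraint per training sample and treat them by a sequential penalty method. They assume that the inner solver makes the gradient of the quadratic penalty function small in expectation. Under compactness and a constraint qualification, they then show that almost surely some limit point satisfies the KKT conditions. Their experiments use the linear penalty, a geometrically increasing weight $\tau$, and Adam (Kingma & Ba, 2015).

This combination raises a question. A penalty method works by making the gradients of violated constraints large, whereas Adam divides gradients by a running estimate of their size. *What, then, does increasing $\tau$ do?*

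The mechanism behind our answer is simple. Let $\eta$ be the stepsize and $\delta=1-\beta_2$. When a violated constraint is sampled, it moves a coordinate by at most about $\eta/\sqrt\delta$, however large $\tau$ is. A larger $\tau$ only inflates the second moment, which mutes the loss for a number of steps logarithmic in $\tau$. Feasibility depends on whether another violated constraint is sampled before that time runs out.

That Adam underweights rare large gradients was discovered by Reddi et al. (2018), whose counterexamples were extended by Heilman & Mohanty (2026). Zhang et al. (2022; 2026) establish a divergent regime for small $\beta_2$ and a convergent one above a problem-dependent value. Dereich & Jentzen (2024) describe Adam through a biased vector field, and Dereich et al. (2025) bound the resulting error by $O(1-\beta_2)$ for a fixed strongly convex problem and large batches. Kim (2026) derives lower bounds from the memory of the second moment.

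The closest work we know is that of Kar (2026) on rare tokens. It identifies the product of $1-\beta_2$ and the time between occurrences as the governing parameter, and it computes the fixed point of RMSProp under periodic arrivals. That theorem leaves out momentum and random arrivals. We treat both, and we let the arrivals depend on the iterates, as they must when they are constraint violations.

Our contributions are the following:

- We prove matching lower and upper bounds on the violation rate at which Adam can settle, uniformly in $\tau$ (Theorem 1).
- We deduce a superexponential lower bound on the required penalty, valid for every problem whose loss gradient is bounded away from zero at the solution (Corollary 1). We show that it is attained, and we locate the transition from the classical threshold (Theorem 2).
- We identify the system that replaces the KKT conditions on large datasets (Theorem 3).

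## 2 Problem Statement

We consider

$$
\min_{x\in\mathbb R^n}\ f(x)=\frac1N\sum_{j=1}^N f_j(x)\qquad\text{s.t. } g_j(x)\le 0,\quad j=1,\dots,N, \tag{1}
$$

where all functions are continuously differentiable.

**Definition 1 (KKT conditions).** A feasible $x^*$ is a KKT point if $\nabla f(x^*)+\sum_j\lambda_j\nabla g_j(x^*)=0$ for some $\lambda_j\ge0$ with $\lambda_jg_j(x^*)=0$.

**Definition 2 (Penalty function).** For $\tau>0$, let

$$
P_\tau(x)=\frac1N\sum_{j=1}^N\big[f_j(x)+\tau\phi(g_j(x))\big].
$$

The *linear* penalty has $\phi(y)=y_+=\max\{0,y\}$, with $\phi'(0)=0$. The *quadratic* penalty has $\phi(y)=y_+^2/2$.

The linear penalty is exact (Han & Mangasarian, 1979). In particular, a KKT point is stationary for $P_\tau$ as soon as $\tau\ge N\max_j\lambda_j$. This threshold, linear in $N$, is our benchmark.

## 3 A Penalty Approach with Adam as Inner Solver

At step $t$ we draw a uniform batch $B_t$ of $b$ indices, independently of the past. The stochastic gradient is $G_t=u_t+k_t$, where

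$$
u_t=\frac1b\sum_{j\in B_t}\nabla f_j(x_{t-1}),\qquad k_t=\frac\tau b\sum_{j\in B_t}\phi'(g_j(x_{t-1}))\nabla g_j(x_{t-1}).
$$

With coordinatewise operations, Adam performs

$$
m_t=\beta_1m_{t-1}+(1-\beta_1)G_t,\qquad v_t=\beta_2v_{t-1}+\delta G_t^2,
$$

$$
w_t=\frac1{\sqrt{v_t}+\epsilon},\qquad x_t=x_{t-1}-\eta_tm_tw_t .
$$

The stepsizes $\eta_t\in(0,1]$ are deterministic and nonincreasing. The usual bias correction may be included without changing any result.

We assume $0<\epsilon\le1$ and $|\partial_if_j|\le1$ on the region under study. On a bounded region this is only a normalization, since dividing the losses, $\tau$ and $\epsilon$ by a common constant leaves the iterates unchanged.

Let $p(x)$ be the probability that a batch contains a sample whose constraint is violated at $x$. For $b=1$ this is the fraction of violated constraints.

To cover constant and vanishing stepsizes together, we use a weak notion of stability.

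**Definition 3 (Holding set).** Let $U$ be bounded and let $\zeta=\min\{t:x_t\notin U\}$. We say that $U$ *holds* Adam if, for some $(m_0,v_0)$,

$$
\sup\ \mathbb E\sum_{t=1}^{\zeta}\eta_t\min_i w_{t,i}=\infty,
$$

where the supremum is over $x_0\in U$ and all stepsize sequences.

For fixed $\tau$, the factors $w_{t,i}$ are bounded above and away from zero until the exit. Hence, if $U$ does not hold Adam, two things follow:

- With a constant stepsize $\eta$, the iterates leave $U$ in $O(1/\eta)$ expected steps.
- With any nonsummable stepsizes, they converge to an interior point of $U$ with probability zero.

We address two questions:

- How small can the violation rate be on a set that holds Adam?
- Does a sufficiently large penalty make small neighborhoods of a KKT point hold Adam?

## 4 Convergence Analysis

The answers involve the function

$$
T(\nu)=\frac1{\sqrt\delta}\left(\frac{2\nu}{\sqrt\delta}\right)^{\nu},
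$$

which increases on $[1,\infty)$ from $T(1)=2/\delta$. Set $q(K)=1$ for $K\le2/\delta$, and $q(K)=1/\nu$ when $K=T(\nu)$ with $\nu\ge1$. Define

$$
p^*(c,K)=\frac cK+\frac\delta2\,q(K). \tag{2}
$$

This function is decreasing in $K$.

### 4.1 The violation rate

**Theorem 1.** Given $\beta_1\in[0,1)$ and $c_0,\kappa\in(0,1)$, there is $\delta_0>0$ such that the following is true for all $\delta\le\delta_0$, all $\tau,K>0$ and all instances of (1). Suppose that $U$ holds Adam and that $c_0\le c_-\le\partial_if\le c_+$ on $U$ for some coordinate $i$.

**(a)** If $|k_{t,i}|\le K$ whenever $x_{t-1}\in U$, then

$$\sup_Up\ \ge\ (1-\kappa)\,p^*(c_-,K).$$

**(b)** If $k_{t,i}\le-K$ whenever $x_{t-1}\in U$ and the batch contains a violated sample, then

$$\inf_Up\ \le\ (1+\kappa)\,p^*(c',K),$$

where $c'=c_+$ if $\sup_Up\le\delta_0$, and $c'=c_+/(1-\beta_1)$ otherwise.

*Proof.* See Appendix B. ∎

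The case $\partial_if<0$ follows by reversing the coordinate.

To read the result, suppose that the loss has slope $c$ and that each batch with a violation contributes $-K$, with $K$ proportional to $\tau$. Stationarity of $P_\tau$ gives $p=c/K$, so the second term of (2) is the cost of using Adam. It has three regimes:

| Size of $K$ | Violation rate, to leading order |
|---|---|
| $K=O(1/\delta)$ | $c/K+\delta/2$ |
| $K=\delta^{-s}$, $s>1$ | $\delta/(4s-2)$ |
| $K\to\infty$, $\delta$ small and fixed | $\dfrac\delta2\,\dfrac{\log\log K}{\log K}$ |

Multiplying $K$ by a constant changes $q(K)$ by a factor $1+o(1)$, because $(\log T)'\ge\log(2/\sqrt\delta)$ on $[1,\infty)$. In the last two regimes, the rate therefore depends neither on the slope of the loss nor on the scale of the constraints.

### 4.2 The exactness threshold

For a feasible point with $r\ge1$ active constraints, put

$$
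\nu=\frac{N\delta}{2br}.
$$

If the active gradients are linearly independent, then $r\le n$.

**Corollary 1.** Given $\beta_1,c_0,\kappa$, let $\delta$ be small enough in terms of these alone. Let $x^*$ be feasible, with $\|\nabla f(x^*)\|_\infty>c_0$ and $\nu\ge1$. There is a ball $U$ around $x^*$, independent of $\tau$, that can hold Adam only if

$$
A\tau>T\big((1-\kappa)\nu\big),\qquad A=\max_j\sup_U\|\phi'(g_j)\nabla g_j\|_\infty .
$$

*Proof.* See Appendix C. ∎

For fixed $\delta,b,r$, the right-hand side is $\exp(\Theta(N\log N))$. The bound is attained on the simplest instance,

$$
n=b=1,\qquad f_j(x)=x,\qquad g_1(x)=-x,\qquad g_j\equiv-1\quad(j\ge2). \tag{3}
$$

Its solution is $0$, which is the unique minimizer of the linear penalty function exactly when $\tau>N$. On the infeasible side, its gradients have the two-point form used by Reddi et al. (2018).

**Theorem 2.** Given $\beta_1\in[0,1)$ and $\kappa\in(0,1)$, let $\delta$ and $1/N$ be small enough. Run Adam on (3) with the linear penalty, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. With $\nu=N\delta/2$, define

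$$
\tau_\pm=\begin{cases}(1\pm\kappa)\,\dfrac N{1-\nu}&\text{if }\nu\le1-\kappa,\\[2mm] T\big((1\pm\kappa)\nu\big)&\text{if }\nu\ge1.\end{cases}
$$

If $\tau\ge\tau_+$, then $x_t\to0$ almost surely. If $\tau\le\tau_-$, then $x_t\to-\infty$ almost surely.

*Proof.* See Appendix C. ∎

The transition thus occurs at $N=2/(1-\beta_2)$, whatever the momentum parameter.

### 4.3 Limit points for arbitrarily large penalties

In dimension one, a large enough penalty still works. In higher dimension this is no longer so. Given a feasible $x^*$, define the signal-to-noise ratios of the loss by

$$
S_i=\frac{\partial_if(x^*)}{\sigma_i+\epsilon},\qquad \sigma_i^2=\mathbb E\Big[\Big(\frac1b\sum_{j\in B_1}\partial_if_j(x^*)\Big)^2\Big].
$$

Note that $|S_i|\le1$.

**Theorem 3.** Given $\beta_1\in[0,1)$ and $a,\kappa\in(0,1)$, there is $\delta_0>0$ with the following property. Let $x^*$ be feasible, with active set $\mathcal A$ of size $r\ge1$. Let $\mathcal I$ be a nonempty set of coordinates such that

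$$\sigma_i\ge a,\qquad a\le|\partial_ig_j(x^*)|\le1\qquad(i\in\mathcal I,\ j\in\mathcal A).$$

Assume $\delta\le\delta_0$ and $\nu\ge1/\delta_0$, and consider either of two settings.

**(i)** The penalty is linear, $b=1$, and $\tau>0$ is arbitrary.

**(ii)** $\mathcal A=\{j\}$ and, near $x^*$, $k_t=s_t\nabla g_j(x_{t-1})$. The weights $s_t\ge0$ are adapted, vanish when $j\notin B_t$, and are otherwise arbitrary. The supremum in Definition 3 may also range over all such weights.

Then there is a ball $U$ around $x^*$, independent of $\tau$ and of the weights, that can hold Adam only if there exist $\mu_j\ge0$ with

$$
\Big|\,S_i+\sum_{j\in\mathcal A}\mu_j\operatorname{sign}\partial_ig_j(x^*)\Big|\le\kappa\Big(1+\sum_{j\in\mathcal A}\mu_j\Big)\qquad\text{for all }i\in\mathcal I. \tag{4}
$$

*Proof.* See Appendix D. ∎

The view of Adam as a variance-adjusted sign method is due to Balles & Hennig (2018). In (4) the two effects separate: the loss is normalized by its own second moment, while each constraint is reduced to its signs. A diagonal scaling common to both would have preserved the KKT conditions.

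For $r=1$ and $\kappa\le1/2$, condition (4) forces $\mu_j\le3$ and hence

$$
\big||S_i|-|S_{i'}|\big|\le8\kappa\qquad(i,i'\in\mathcal I). \tag{5}
$$

The KKT conditions imply no such relation.

Setting (ii) includes the quadratic penalty, geometrically increasing penalties, and multiplier updates that give zero weight to the inactive constraints. When (5) fails, each of them can keep the iterates in $U$ only by making the effective stepsizes of Definition 3 summable.

## 5 Examples

### 5.1 Orders of magnitude

For $\beta_2=0.999$, the leading-order expressions of Theorem 2 take the values below. They illustrate the formulas and are not certified bounds at this $\beta_2$.

| $N$ (classical threshold) | $10^3$ | $4\cdot10^3$ | $10^4$ | $2\cdot10^4$ |
|---|---|---|---|---|
| Threshold under Adam | $2\cdot10^3$ | $5\cdot10^5$ | $10^{14}$ | $3\cdot10^{29}$ |

With this $\beta_2$ and $r=1$, the epoch lengths in Lanzillotta et al. (2026) correspond to $\nu\approx0.23$ for MNIST and $\nu\approx1.2$ for watermarking. Our results concern the last few violated constraints. They do not explain the much larger violation rates reported there for MNIST.

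### 5.2 A projection that no penalty stabilizes

Let $n=2$, $b=1$ and $N$ be even. Take $f_j(x)=\frac12\|x-z_j\|^2$, with $z_j=(0.3,0.7)$ for half of the samples and $z_j=(0.3,-0.1)$ for the others. Let $g_1(x)=x_1+x_2$ and $g_j\equiv-1$ for $j\ge2$.

The objective is strongly convex, and the gradients of the active or violated constraints are linearly independent everywhere. The unique KKT point is $x^*=0$. There,

$$
|S_1|-|S_2|=\frac{0.3}{0.3+\epsilon}-\frac{0.3}{0.5+\epsilon}>0.03,
$$

so (5) fails for $\kappa=0.003$. Hence, for small $\delta$ and all large $N$, a fixed ball around the solution does not hold Adam for any penalty.

## 6 Conclusions

Under Adam, a penalty weight beyond $2/(1-\beta_2)$ buys feasibility only at a logarithmic rate. When active constraints are sampled much less often than once every $2/(1-\beta_2)$ steps, it also changes the stationarity conditions. This suggests keeping $1-\beta_2$ well below $2b/N$, which restores the classical threshold in Theorem 2.

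Some questions remain open. Our sharp constants are asymptotic in $\beta_2$ and rely on independent batches, so random reshuffling needs a separate analysis. Condition (4) is necessary, and we have not proved convergence to its solutions. With several active constraints, we have established it only for the linear penalty with $b=1$.

## Appendix A. Long-Run Means

Fix a coordinate and drop its index. Let $I_t\in\{0,1\}$ indicate that the batch contains a violated sample, so that $k_t=0$ when $I_t=0$. Write $\mathbb E_{t-1}$ for expectation given the past, and set $p_t=\mathbb E_{t-1}I_t$.

Constants $C$ depend only on $\beta_1,c_0,a,\kappa$. A term $o(1)$ tends to zero with $\delta_0$, uniformly in all other data. We assume $\delta\le(1-\beta_1)/2$ and put $\vartheta=\beta_2^{-1/2}$. Then

$$\vartheta-1\le\frac\delta2(1+2\delta)\le\delta,\qquad 1-\beta_1\vartheta\ge\frac{1-\beta_1}2.$$

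For a sequence $X$, define two moving averages, both started at zero:

$$
\tilde X_t=\beta_1\tilde X_{t-1}+(1-\beta_1)X_t,\qquad \hat X_t=\beta_2\hat X_{t-1}+\delta X_t .
$$

The recursion for $v_t$ gives

$$
w_t\le\vartheta w_{t-1},\qquad |G_t|\le\sqrt{v_t/\delta},\qquad |\tilde G_t|w_t\le2\delta^{-1/2}. \tag{6}
$$

The direction $m_tw_t$ differs from $\tilde G_tw_t$ by a geometrically decaying term, with or without bias correction.

**Construction of the means.** Let $\omega_t$ be a positive adapted weight, with $\omega\equiv1$ except in Appendix D. If $U$ holds Adam, choose runs and truncated exit times $\zeta_l$ such that $D_l=\mathbb E\sum_{t\le\zeta_l}\eta_t\omega_{t-1}\to\infty$. Set

$$
\langle X\rangle=\lim_l\ \frac1{D_l}\,\mathbb E\sum_{t\le\zeta_l}\eta_tX_t .
$$

The ratios are bounded whenever $|X_t|/\omega_{t-1}$ is. Each proof uses finitely many sequences, so we pass to a subsequence along which all the limits exist.

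The functional $\langle\cdot\rangle$ is linear and positive, and it ignores any fixed number of initial steps. For bounded adapted $X$ it satisfies

$$
\langle X_t-X_{t-1}\rangle=0,\qquad\langle X_t-\mathbb E_{t-1}X_t\rangle=0. \tag{7}
$$

The first identity follows from Abel summation, which gives $|\sum_{t=s}^{s'}\eta_t(X_t-X_{t-1})|\le2\eta_s\sup|X|$. The second is optional stopping. Finally, the displacement up to the exit time is bounded, so

$$
\langle\tilde Gw\rangle=\langle\tilde uw\rangle+\langle\tilde kw\rangle=0. \tag{8}
$$

**A truncated version of $w$.** Let $y_t=1/(1+\sqrt{1+v_t})\le1/2$. Since $0\le1/y_t-1/w_t\le2$,

$$
y_t\le w_t\le y_t+2w_ty_t. \tag{9}
$$

Suppose that $I_t=0$ and write $\varrho=\sqrt{1+v_{t-1}}\ge1$. Then $1+v_t\le\varrho^2-\delta(\varrho^2-2)$. Concavity of the square root gives $\sqrt{1+v_t}\le\varrho-\frac\delta2(\varrho-2)$. Using $1/(1-h)\ge e^h$, we obtain

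$$
I_t=0\ \Longrightarrow\ y_t\ge e^{h_{t-1}}y_{t-1},\qquad h_t:=\frac\delta2(1-3y_t)\ge-\frac\delta4. \tag{10}
$$

Part (i) of the next lemma controls the bias through the variation of the preconditioner, a standard device (see Chen et al., 2019).

**Lemma 1.** Let $X$ be bounded and adapted.

(i) If $|X|\le1$, then $\big|\langle\tilde Xw\rangle-\langle w_{t-1}\mathbb E_{t-1}X_t\rangle\big|\le C\delta\langle w\rangle$.

(ii) If $X\ge0$, then $(1-\beta_1)\langle Xw\rangle\le\langle\tilde Xw\rangle\le(1+C\delta)\langle Xw\rangle$.

(iii) If $X\ge0$, $p_t\le p_+$, and $\sqrt{v_t}\ge L$ whenever $X_t>0$, then

$$\langle\tilde Xw\rangle\ge\big(1-C(p_++\delta+1/L)\big)\langle Xw\rangle.$$

(iv) If $0\le X\le1$ and $e_t=\beta_2e_{t-1}+\delta(X_t-\mathbb E_{t-1}X_t)$ with $e_0=0$, then $\langle we^2\rangle\le\delta\langle w\rangle$.

*Proof.* We have $\tilde X_t=X_t-\frac{\beta_1}{1-\beta_1}(\tilde X_t-\tilde X_{t-1})$. By (7), for $Y=w$ or $Y=y$,

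$$
\langle\tilde XY\rangle=\langle XY\rangle-\frac{\beta_1}{1-\beta_1}\big\langle\tilde X_{t-1}(Y_{t-1}-Y_t)\big\rangle. \tag{11}
$$

(i) By (6) and (7),

$$\langle|w_t-w_{t-1}|\rangle=2\langle(w_t-w_{t-1})_+\rangle\le2\delta\langle w\rangle.$$

Apply (11), replace $X_tw_t$ by $X_tw_{t-1}$, and condition on the past.

(ii) Take means in

$$(1-\beta_1)X_tw_t\le\tilde X_tw_t\le\beta_1\vartheta\tilde X_{t-1}w_{t-1}+(1-\beta_1)X_tw_t.$$

(iii) By (10), $y_{t-1}-y_t\le(I_t+\delta)y_{t-1}$. Thus (11) gives $(1+C(p_++\delta))\langle\tilde Xy\rangle\ge\langle Xy\rangle$. By (9), $w\ge y$ always, and $y\ge(1-2/L)w$ where $X>0$.

(iv) We have $\mathbb E_{t-1}e_t^2\le\beta_2^2e_{t-1}^2+\delta^2/4$. Hence

$$\langle we^2\rangle\le\vartheta\langle w_{t-1}e_t^2\rangle\le\beta_2^{3/2}\langle we^2\rangle+\delta^2\langle w\rangle,$$

and $1-\beta_2^{3/2}\ge\delta$. ∎

## Appendix B. Proof of the Violation Rate

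By (8), Theorem 1 follows from a one-sided statement.

**Proposition 1.** Let $\langle\cdot\rangle$ be a mean satisfying (7), with $\langle w\rangle>0$. Suppose that $k$ is bounded and that $c_0\le c_-\le\mathbb E_{t-1}u_t\le c_+$. Suppose also that $p_-\le p_t\le p_+$ at the times entering the mean. For $\delta\le\delta_0$:

(a) If $|k_t|\le KI_t$ and $\langle\tilde Gw\rangle\le0$, then $p_+\ge(1-\kappa)p^*(c_-,K)$.

(b) If $k_t\le-KI_t$ and $\langle\tilde Gw\rangle\ge0$, then $p_-\le(1+\kappa)p^*(c',K)$. Here $c'=c_+$ if $p_+\le\delta_0$, and $c'=c_+/(1-\beta_1)$ otherwise.

In both parts we normalize $\langle w\rangle=1$ and put $R=\sqrt\delta K$ and $q^*=q(K)$. By definition,

$$
R^{q^*}\le\frac2{q^*\sqrt\delta},\qquad\text{with equality if }q^*<1. \tag{12}
$$

*Proof of (a).* Write $c=c_-$ and $p=p_+$. Lemma 1(i) and (ii) give

$$
c-C\delta\le\langle|k|w\rangle. \tag{13}
$$

Since $\langle Iw\rangle\le\vartheta p$, we get $p\ge(1-C\delta)c/K$. This proves the claim if $\delta K\le\kappa c$, because then $p^*\le(1+\kappa/2)c/K$.

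So assume $\delta K>\kappa c$, which gives $R\ge4$. We may also assume $p\le p^*$, and hence $p\le C\delta$.

Fix $q=(1-\kappa/2)q^*$, and let $z_t=Ry_t$ and $\psi(z)=\min\{z,z^q\}$. By (6), $|k|y\le\min\{Ky,\delta^{-1/2}\}+y$. Combining this with (9) and $\min\{z,1\}\le\psi(z)$,

$$
|k_t|w_t\le\delta^{-1/2}I_t\big(\psi(z_t)+5w_t\big).
$$

Therefore (13) yields

$$
c-C\sqrt\delta\le\delta^{-1/2}\langle I\psi(z)\rangle. \tag{14}
$$

When $I_t=0$, (10) gives

$$\psi(z_t)\ge\psi(e^{h_{t-1}}z_{t-1})\ge e^{qh_{t-1}}\psi(z_{t-1}).$$

The second inequality is clear if $h_{t-1}\ge0$. Otherwise $y_{t-1}>1/3$, so both $z_{t-1}$ and $e^{h_{t-1}}z_{t-1}$ exceed $1$, and it is an equality. By (7),

$$
\begin{aligned}
\langle I\psi(z)\rangle&=\langle\psi(z)\rangle-\langle(1-I)\psi(z)\rangle\\
&\le\big\langle\psi(z)\,[1-(1-p)(1+qh)]\big\rangle\\
&\le\Big(p-(1-p)\frac{q\delta}2\Big)_+R+\frac{3q\delta}2R^q .
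\end{aligned}
$$

The last line uses $\psi(z)\le Rw$ and $y\psi(z)\le R^qw$. Inserting this in (14),

$$
c-C\sqrt\delta\le K\Big(p-(1-p)\frac{q\delta}2\Big)_++\frac32\,q\sqrt\delta\,R^q .
$$

By (12), $q\sqrt\delta R^q\le2\delta^{\kappa/4}$. The positive part is therefore nonzero, and

$$
p\ge(1-o(1))\frac cK+(1-p)\Big(1-\frac\kappa2\Big)\frac{q^*\delta}2\ge(1-\kappa)p^*. \qquad∎
$$

*Proof of (b).* Write $p=p_-$. The hypothesis and Lemma 1(i) give

$$
K\langle\tilde Iw\rangle\le\langle|\tilde k|w\rangle\le\langle\tilde uw\rangle\le\min\{1,\ c_++C\delta\}. \tag{15}
$$

*Step 1: small $K$.* Lemma 1(i) gives $\langle\tilde Iw\rangle\ge p-C\delta$, so $p\le(c_++C\delta)/K+C\delta$. This proves the claim if $\delta K\le\kappa_1$, for a small constant $\kappa_1=\kappa_1(\beta_1,c_0,\kappa)$.

From now on $\delta K>\kappa_1$. Then $K\ge2$, $1/R=o(1)$, and $\sqrt{v_t}\ge R/2$ whenever $I_t=1$.

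*Step 2: intermediate $K$.* By (6) and (7),

$$
\langle Iw\rangle=1-\langle(1-I)w\rangle\ge1-(1-p)\vartheta\ge p-(\vartheta-1).
$$

Combine this with (15), using Lemma 1(iii) if $p_+\le\delta_0$ and Lemma 1(ii) otherwise. We get

$$p\le(1+o(1))\Big(\frac{c'}K+\frac\delta2\Big).$$

This proves the claim if $q:=(1+\kappa/2)q^*\ge1$.

*Step 3: large $K$.* Let $q<1$, and suppose for a contradiction that $p>(1+\kappa)q^*\delta/2$. Since $\vartheta^q-1\le q(\vartheta-1)$,

$$
1-(1-p)\vartheta^q\ge p-(\vartheta^q-1)\ge\frac\kappa4(\vartheta^q-1). \tag{16}
$$

Now let $z_t=Rw_t/2$, $\Psi_t=(z_t^q-1)_+$ and $M=\langle\min\{z,1\}\rangle$. We have $\Psi_t=0$ when $I_t=1$, and $z_t\le\vartheta z_{t-1}$ always. Hence

$$
\Psi_t\le(1-I_t)\vartheta^q\Psi_{t-1}+(\vartheta^q-1)\mathbf 1\{\vartheta z_{t-1}>1\}.
$$

The indicator is at most $2\min\{z_{t-1},1\}$. Taking means and using (16), we find $\langle\Psi\rangle\le8M/\kappa$. Consequently

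$$
\langle\min\{z,z^q\}\rangle=M+\langle\Psi\rangle\le CM. \tag{17}
$$

Apply Lemma 1(iv) to $X=u^2$. Since $G_t^2\ge u_t^2$, we have $v_t\ge e_t+(1-\beta_2^t)c_0^2$. For large $t$, the event $w_t>2/c_0$ thus forces $|e_t|\ge c_0^2/2$. It follows that

$$\langle w\mathbf 1\{w\le2/c_0\}\rangle\ge1-C\delta\ge\tfrac12.$$

Where $w\le2/c_0$, we have $z\le(R/c_0)^{1-q}\min\{z,z^q\}$. So (17) gives $M\ge R^q/C$.

When $I_t=1$, we have $1/w_t\le1/w_{t-1}+2\sqrt\delta|k_t|$. Therefore

$$|k_t|w_t\ge\tfrac13\delta^{-1/2}I_t\min\{z_{t-1},1\}.$$

By (15) and Lemma 1(ii), $p\delta^{-1/2}M\le C$, and hence $p\delta^{-1/2}R^q\le C$.

On the other hand, (12) gives $p\delta^{-1/2}\ge R^{-q^*}$, and so

$$p\delta^{-1/2}R^q\ge(R^{q^*})^{\kappa/2}\ge\delta^{-\kappa/4}.$$

For small $\delta_0$ this is a contradiction. ∎

## Appendix C. Proof of the Exactness Threshold

*Proof of Corollary 1.* Choose $U$ so that the inactive constraints remain satisfied on it and, after possibly reversing a coordinate, $\partial_if\ge c_0$ on it. Then $\sup_Up\le br/N=\delta/(2\nu)$.

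Let $\nu'=(1-\kappa)\nu$ and $K=T(\nu')$, and suppose $A\tau\le K$, so that $|k_{t,i}|\le K$.

- If $\nu'\ge1$, then $p^*(c_0,K)\ge\delta/(2\nu')$.
- If $\nu'<1$, then $K\le2/\delta$, and so $p^*(c_0,K)\ge(1+c_0)\delta/2$.

In both cases

$$
p^*(c_0,K)\ge\big(1+\min\{\kappa,c_0\}\big)\frac\delta{2\nu}. \tag{18}
$$

Theorem 1(a), applied with a smaller tolerance, shows that $U$ does not hold Adam. ∎

*Proof of Theorem 2.* We first check that, with $\kappa'=\kappa^2/3$,

$$
Np^*(1,\tau_+)\le1-\kappa',\qquad Np^*(1,\tau_-)\ge1+\kappa'. \tag{19}
$$

If $\nu\le1-\kappa$, then $\tau_\pm\le4/(\kappa\delta)$, so $q(\tau_\pm)=1-o(1)$. Thus

$$Np^*(1,\tau_\pm)=\frac{1-\nu}{1\pm\kappa}+\nu-o(1),$$

which gives (19). If $\nu\ge1$, the second inequality follows as in (18). For the first, let $\nu'=(1+\kappa)\nu$. Then $1/T(\nu')\le\delta^{\kappa/2}\cdot\delta/(2\nu')$, so $Np^*(1,\tau_+)\le(1+\delta^{\kappa/2})/(1+\kappa)$.

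We now use pathwise means over intervals $W_l$ of steps, again along subsequences:

$$\langle X\rangle=\lim_l\frac1{D_l}\sum_{t\in W_l}\eta_tX_t,\qquad D_l=\sum_{t\in W_l}\eta_t.$$

For bounded adapted $X$, the martingale $\sum_t\eta_t(X_t-\mathbb E_{t-1}X_t)$ converges almost surely, because $\sum\eta_t^2<\infty$. Hence, outside a single null set, (7) holds for all the sequences we use and for every choice of intervals such that

- $D_l\to\infty$, or
- $\min W_l\to\infty$ and $\inf_lD_l>0$.

In (3) we have $u_t=1$, $k_t=-\tau I_t$ and $p_t=N^{-1}\mathbf 1\{x_{t-1}<0\}$. We apply Proposition 1 with tolerance $\kappa'/3$.

Let $\tau\le\tau_-$ and $W_l=\{1,\dots,l\}$. By (19) and Proposition 1(a), every subsequential value of $\langle\tilde Gw\rangle$ is positive. Thus $x_t\to-\infty$.

Let $\tau\ge\tau_+$, and suppose that $\liminf x_t<0$. We construct intervals on which $x_{t-1}<0$ and for which $\langle\tilde Gw\rangle\ge0$.

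- If $x_t<0$ for all $t\ge t_0$, take $W_l=\{t_0+1,\dots,l\}$. The iterates are bounded above, so $\langle\tilde Gw\rangle\ge0$.
- Otherwise, since the steps tend to zero, there are infinitely many disjoint intervals during which the iterate is negative and decreases by a fixed amount. By (6), they have $\inf_l D_l>0$.

In both cases $p_t=1/N$ on the intervals, which contradicts (19) and Proposition 1(b).

If $\limsup x_t>0$, the symmetric construction gives intervals with $I_t=0$ and $\langle\tilde Gw\rangle\le0$. But then $\langle\tilde Iw\rangle=0$ by Lemma 1(ii), so $\langle\tilde Gw\rangle=\langle w\rangle>0$. This is again a contradiction, and $x_t\to0$. ∎

## Appendix D. Proof of the Sign Conditions

We prove Theorem 3. Choose $U$ so that the inactive constraints remain satisfied on it. Shrink it so that, for $i\in\mathcal I$ and $j\in\mathcal A$, each of the following stays within $\delta_0$ of its value at $x^*$:

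- the derivative $\partial_if$;
- the second moment of the batch loss derivative in coordinate $i$;
- the ratio $\partial_ig_j/\partial_ig_j(x^*)$.

In setting (i), put $s_t=\tau I_t$. In setting (ii), let $I_t$ indicate that the active sample is in the batch. In both, for each coordinate in $\mathcal I$,

$$
p_t\le p:=\frac\delta{2\nu},\qquad\frac a2s_t\le|k_t|\le2s_t .
$$

Define three sequences common to all coordinates:

$$
\theta=\widehat{I+s^2},\qquad\omega=(1+\theta)^{-1/2},\qquad\chi=\frac\theta{1+\theta}.
$$

Fix $i\in\mathcal I$, drop the index, and let $X=(1-I)u^2$. From $k^2/2-1\le(u+k)^2\le2+2k^2$ we get

$$
\max\Big\{\hat X_t,\ \frac{a^2}8\theta_t-2\Big\}\le v_t\le\hat X_t+8\theta_t+\beta_2^tv_0. \tag{20}
$$

In particular $w_t/\omega_t$ is bounded, by a constant that may depend on $\epsilon$. Also $\omega_t\le\vartheta\omega_{t-1}$. So if $U$ holds Adam, Appendix A provides a mean with weight $\omega$. It is common to all coordinates in $\mathcal I$ and has $\langle\omega\rangle=1$.

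**Step 1: the loss term.** When $I_t=0$, we have $1+\theta_t=(1+\theta_{t-1})(1-\delta\chi_{t-1})$. Therefore

$$\omega_t\ge(1-I_t)\,\omega_{t-1}\Big(1+\frac\delta2\chi_{t-1}\Big).$$

Taking means gives $1\ge(1-p)(1+\frac\delta2\langle\omega\chi\rangle)$, and so

$$
\langle\omega\chi\rangle\le2/\nu=o(1). \tag{21}
$$

Let $e$ be as in Lemma 1(iv). For large $t$, $\hat X_t=\sigma^2+e_t+o(1)$. Where $|e_t|\le a^2/2$, (20) gives $1+\theta_t\le Cv_t$, and hence $w_t\le C\omega_t$. The remaining times contribute at most $C\delta\langle w\rangle$ to $\langle w\rangle$, by Lemma 1(iv). With (21) and the Cauchy–Schwarz inequality, we obtain

$$
\langle w\rangle\le C,\qquad\langle w\sqrt\chi\rangle=o(1),\qquad\langle w|e|\rangle=o(1).
$$

By (20) again, $|\sqrt v-\sigma|\le3\sqrt\theta+|e|/a+o(1)$ for large $t$. Since $1-\omega\le\sqrt\chi$ and $\omega\sqrt\theta=\sqrt\chi$,

$$
\begin{aligned}
|(\sigma+\epsilon)w-\omega|&=w\,\big|(\sigma+\epsilon)(1-\omega)+\omega(\sigma-\sqrt v)\big|\\
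&\le w\big(5\sqrt\chi+|e|/a+o(1)\big).
\end{aligned}
$$

Thus $(\sigma+\epsilon)\langle w\rangle=1+o(1)$. Lemma 1(i) now yields

$$
\langle\tilde uw\rangle=S_i+o(1). \tag{22}
$$

Write $\gamma_j=\partial_ig_j(x^*)$. By (8) and (22), it remains to find $\mu_j\ge0$, independent of $i$, such that

$$
\langle\tilde kw\rangle=\sum_j\mu_j\operatorname{sign}\gamma_j+o(1)\Big(1+\sum_j\mu_j\Big). \tag{23}
$$

**Step 2: the penalty term in setting (i).** If $\tau\le\delta^{-3/4}$, Lemma 1(ii) gives $\langle|\tilde k|w\rangle\le C\tau p=o(1)$, and we take $\mu=0$.

Otherwise $R:=\sqrt\delta\,\tau>\delta^{-1/4}$, and $\sqrt{v_t}\ge aR/4$ whenever $I_t=1$. At such times, for large $t$,

$$
\big|\sqrt\delta\,|k_t|w_t-1\big|\le w_t\big(\sqrt{v_{t-1}}+2\big)\le\frac CR\big(1+\sqrt{\theta_{t-1}}\big).
$$

By (7), $\langle\theta\rangle=(1+\tau^2)\langle I\rangle$. Hence

$$
\big\langle I_t\sqrt{\theta_{t-1}}\big\rangle\le\sqrt{\langle I\rangle\,p\,\langle\theta\rangle}\le\frac R{\sqrt\nu}\langle I\rangle .
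$$

It follows that $\big\langle I\,\big|\sqrt\delta|k|w-1\big|\big\rangle=o(1)\langle I\rangle$.

Let $I^j_t$ indicate that sample $j$ is drawn and violated, so that $I=\sum_jI^j$. By the choice of $U$ and Lemma 1(ii) and (iii),

$$
\langle\tilde kw\rangle=\sum_j(1+o(1))\,\tau\gamma_j\langle\tilde I^jw\rangle=\sum_j(1+o(1))\operatorname{sign}(\gamma_j)\,\langle I^j|k|w\rangle .
$$

This is (23) with $\mu_j=\delta^{-1/2}\langle I^j\rangle$.

**Step 3: the penalty term in setting (ii).** Suppose first that $\theta_t<\delta^{-1/2}$. Since $\theta_t\ge\delta\beta_2^\ell s_{t-\ell}^2$, we have $s_{t-\ell}\le\vartheta^\ell\delta^{-3/4}I_{t-\ell}$. Together with (6), this gives

$$
|\tilde k_t|w_t\le2\delta^{-3/4}\sum_{\ell=0}^{t-1}(\beta_1/\beta_2)^\ell I_{t-\ell}w_{t-\ell}.
$$

Here $\beta_1/\beta_2\le2\beta_1/(1+\beta_1)<1$. These times therefore contribute at most $C\delta^{-3/4}p\langle w\rangle=o(1)$ to the mean.

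Suppose next that $\theta_t\ge\delta^{-1/2}$ and $t$ is large. Minkowski's inequality shows that $\sqrt{v_t}$ differs from $(\widehat{k^2}_t)^{1/2}$ by at most $2$. Moreover $|\widehat{s^2}_t-\theta_t|\le1$. Hence $1/w_t=(1+o(1))|\gamma_j|\sqrt{\theta_t}$. Since the weights are nonnegative, also $\tilde k_t=(1+o(1))\gamma_j\tilde s_t$. Thus

$$
\tilde k_tw_t=(1+o(1))\operatorname{sign}(\gamma_j)\,Z_t,\qquad Z_t:=\frac{\tilde s_t}{\sqrt{\theta_t}}\,\mathbf 1\{\theta_t\ge\delta^{-1/2}\}.
$$

The sequence $Z$ is nonnegative and does not depend on $i$. Its averages are bounded, because the displacement is bounded and so are the averages of all the other terms. Hence (23) holds with $\mu_j=\langle Z\rangle$.

In both settings, (8), (22) and (23) give (4) once $\delta_0$ is small enough. ∎
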